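\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amssymb, amsthm}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On uniqueness of the equilibrium value and\\
existence of exact equilibria in\\
nonantagonistic noisy duels of discrete type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonzero-sum noisy duel in which two players have $m$ and
$n$ actions, continuous strictly increasing effectiveness functions,
profits $A_j$ and losses $B_j$, and each round of actions takes place
strictly later than the preceding one. Positselskaya found an equilibrium
value $v_{mn}$ of this game. We give an explicit necessary and sufficient
condition for it to be the only one. Under this condition the payoffs in
every $\varepsilon$-equilibrium are within $O(\varepsilon)$ of $v_{mn}$;
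otherwise another equilibrium value Pareto-dominates $v_{mn}$. If
$A_j\le B_j$ for both players and one of the inequalities is strict, we
construct an exact equilibrium for all $m$ and $n$. For positive profits
and effectiveness functions with positive derivatives, an exact
equilibrium exists in just one other case: $m=n=1$ and $A_j=B_j$.
\end{abstract}

\section{Introduction}
A duel is a game in which each of two players chooses the moments at
which to spend a limited resource. A later action is more likely to
succeed, but a player who waits risks that the opponent succeeds first
and ends the game. The duel is of {\it discrete type\/} if the resources
consist of indivisible units, and it is {\it noisy\/} if every action is
observed by the opponent. The classical theory deals with zero-sum
duels~\cite{kar}. Fox and Kimeldorf~\cite{fk,fk2} found the value and
$\varepsilon$-optimal strategies of the zero-sum noisy duel with
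arbitrary numbers of actions.

Nonzero-sum noisy games of timing have been studied mostly with one
action for each player. For such games Pitchik~\cite{pit} gave conditions
for the existence of an equilibrium, Positselskaya~\cite{p02} found
equilibria and $\varepsilon$-equilibria of the one-versus-one duel, and
general existence theorems for $\varepsilon$-equilibria were proved by
Laraki, Solan and Vieille~\cite{lsv} and by Laraki and Solan~\cite{ls}.
The nonzero-sum duel with $m$ and $n$ actions was treated by
Positselskaya~\cite{p07,p08}. The main theorem of~\cite{p07} provides
$\varepsilon$-equilibrium situations whose payoffs tend to an explicit
vector $v_{mn}$, which is also the maxmin value. It does not say whether
there are other equilibrium values, or whether an equilibrium exists for
$\varepsilon=0$. We know of no later work that decides these questions.

In this paper we take up both of them. To every pair $(k,l)$ of current
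resources we attach a number $\theta_{kl}\in[0,1]$ that depends only on
the effectiveness functions. Let $A_j$ and $B_j$ be the profit and the
loss of the $j$-th player. Theorem~\ref{t.1} states that an equilibrium
value other than $v_{mn}$ exists if and only if $A_1A_2<B_1B_2$ and
$$
\frac{A_2}{A_2+B_2}\le\theta_{kl}\le\frac{B_1}{A_1+B_1}
\quad\text{for some } k\le m,\ l\le n.
$$
Theorem~\ref{t.2} gives an exact equilibrium dominating $v_{mn}$, for
all $m$ and $n$, when $A_1\le B_1$, $A_2\le B_2$ and one of these
inequalities is strict. Theorem~\ref{t.3} is the converse: if the profits
are positive and the effectiveness functions satisfy a regularity
condition, the only other case with an exact equilibrium is $m=n=1$,
$A_j=B_j$. Theorem~\ref{t.4} determines when $v_{mn}$ is Pareto-optimal
in mixed strategies. All the results refer to the rules of
Section~\ref{s.3}, under which consecutive rounds take place at distinct
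moments. No novelty is claimed for $m=n=1$ or for the antagonistic duel.

\section{Preliminaries from game theory}
Consider a game of two players with strategy sets $X$, $Y$ and payoff
functions $K_1$, $K_2$. A pair $(x,y)\in X\times Y$ is a {\it situation}.
For $\varepsilon\ge0$ it is an {\it $\varepsilon$-equilibrium\/} if
$$
K_1(x',y)\le K_1(x,y)+\varepsilon,\qquad
K_2(x,y')\le K_2(x,y)+\varepsilon
$$
for all $x'\in X$, $y'\in Y$. For $\varepsilon=0$ we speak of an
({\it exact\/}) {\it equilibrium}. An {\it equilibrium value\/} is a
limit of payoff vectors of $\varepsilon$-equilibria as
$\varepsilon\to0$.

For $a,b\in\mathbb R^2$ we write $a\succ b$ if $a_1\ge b_1$,
$a_2\ge b_2$ and $a\ne b$. A vector $b$ is {\it Pareto-optimal\/} if no
situation has a payoff vector $a\succ b$.

\section{Posing the problem}\label{s.3}
Players I and II have $m\ge1$ and $n\ge1$ units of resource. A unit used
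by the $j$-th player at the moment $t\in[0,1]$ succeeds with probability
$P_j(t)$, independently of the other actions. The effectiveness functions
$P_j$ are continuous and strictly increasing, with $P_j(0)=0$ and
$P_j(1)=1$. We write $p=P_1$, $q=P_2$. The $j$-th player receives $A_j$
if he wins, $-B_j$ if he loses, and $0$ in the case of a draw, where
$A_j,B_j\ge0$ and $A_j+B_j>0$. Put $A=(A_1,A_2)$, $B=(B_1,B_2)$.

The game $\Gamma_{mn}$ is played in rounds. The {\it state\/} of a round
is the pair $(k,l)$ of current resources, $1\le k\le m$, $1\le l\le n$.
Let $s$ be the moment of the preceding round, with $s=0$ at the start.
The players independently choose {\it plans\/} $\tau,\eta\in(s,1]$. The
player with the earlier plan uses one unit at the planned moment; if
$\tau=\eta$, both do. If exactly one player succeeds, he wins, and if both
succeed, the result is a draw. Suppose nobody succeeds. If both players
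still have resources, the next round begins. If only one has, he acts at
the moment~$1$ and wins. If neither has, the result is a draw.

A {\it position\/} $h$ is the record, at the beginning of a round, of the
moments of the earlier rounds and of who acted in them. An action at the
moment $1$ ends the game, so $s<1$ in every position. A (mixed)
{\it strategy\/} assigns to each position, in a Borel way, a distribution
of the plan. When we describe a strategy, it is arbitrary in the positions
that cannot occur while it is followed. The expected payoffs are denoted
by $K_j(x,y)$.

This is the recursive description of strategies used in the proof of the
main theorem of~\cite{p07}, with one point made definite. There the
vectors of action moments are only required to be weakly monotone. Here a
round takes place strictly after the preceding one, so that nobody uses
two units at once or reacts to an action at the very moment when it
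occurs. The strategies constructed in~\cite{p07} obey this rule. Our
proofs of uniqueness and nonexistence make use of it.

It is convenient to normalize the payoffs. Set
$$
u_j=\frac{K_j+B_j}{A_j+B_j},\qquad
\alpha=\frac{B_1}{A_1+B_1},\qquad \beta=\frac{B_2}{A_2+B_2}.
$$
Now a win is worth $1$, a loss is worth $0$, and a draw is worth $\alpha$
to Player~I and $\beta$ to Player~II. If $D$ is the probability of a
draw, then
\begin{equation}\label{sum}
u_1+u_2=1+\sigma D,\qquad
\sigma=\alpha+\beta-1=\frac{B_1B_2-A_1A_2}{(A_1+B_1)(A_2+B_2)}.
\end{equation}
The normalization changes $\varepsilon$ by at most a constant factor. All
the lemmas and proofs below use the normalized payoffs.

\section{Situations of $\protect\varepsilon$-equilibrium}

\begin{lemma}[Fox, Kimeldorf~\cite{fk}; see Lemma 1 of~\cite{p07}]
\label{l.fk}
Put $t_{0l}=t_{k0}=1$. There are numbers $t_{kl}$, $k,l\ge1$, such that
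$0<t_{kl}<\min(t_{k-1,l},t_{k,l-1})$ and
$$
\prod_{i=1}^k(1-p(t_{il}))+\prod_{j=1}^l(1-q(t_{kj}))=1.
$$
\end{lemma}

For $k,l\ge1$ put
$$
V_{kl}=\prod_{j=1}^l(1-q(t_{kj})),\qquad V_{k0}=1,\qquad V_{0l}=0,
$$
and in all these cases let $W=1-V$. The equilibrium value found
in~\cite{p07} is
$$
v_{mn}=(v^1_{mn},v^2_{mn})=
\bigl((A_1+B_1)V_{mn}-B_1,\ (A_2+B_2)W_{mn}-B_2\bigr),
$$
that is, $(V_{mn},W_{mn})$ after normalization.

We now describe one round in a state $(k,l)$, assuming that the next
state $(k',l')$, if there is one, is worth $(V_{k'l'},W_{k'l'})$. Below
$p$ and $q$ are evaluated at $t$, and the indices $k,l$ are omitted when
the state is clear. If Player~I acts alone at $t$, the payoffs are
$(L,1-L)$, and if Player~II acts alone, they are $(F,1-F)$, where
$$
L_{kl}(t)=p+(1-p)V_{k-1,l},\qquad F_{kl}(t)=(1-q)V_{k,l-1}.
$$
The function $L$ strictly increases, $F$ strictly decreases, and by
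Lemma~\ref{l.fk}
\begin{equation}\label{cross}
L(t_{kl})=F(t_{kl})=V_{kl}.
\end{equation}
If both players act at $t$, the payoffs are
$$
T^1=Z+\alpha d,\qquad T^2=1-Z-d+\beta d,
$$
where
\begin{align*}
Z_{kl}(t)&=p(1-q)+(1-p)(1-q)V_{k-1,l-1},& d_{kl}(t)&=pq
\quad\text{if }(k,l)\ne(1,1),\\
Z_{11}(t)&=p(1-q),& d_{11}(t)&=pq+(1-p)(1-q).
\end{align*}
Thus $d(t)$ is the probability that simultaneous actions at $t$ end the
game in a draw. Define
$$
\theta_{kl}=\frac{V_{kl}-Z_{kl}(t_{kl})}{d_{kl}(t_{kl})}.
$$
These numbers do not depend on $A$ and $B$. By their definition,
\begin{equation}\label{tie}
T^1(t_{kl})=V+(\alpha-\theta)\,d(t_{kl}),\qquad
T^2(t_{kl})=W+(\beta-1+\theta)\,d(t_{kl}).
\end{equation}
Call the state $(k,l)$ {\it cooperative\/} if
$$1-\beta\le\theta_{kl}\le\alpha,$$
that is, if neither player loses by simultaneous actions at $t_{kl}$.

\begin{theorem}\label{t.1}
{\rm(1)} Suppose that $A_1A_2\ge B_1B_2$, or that no state of
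$\Gamma_{mn}$ is cooperative. Then there is a constant $C$, depending
only on the game, such that for all $\varepsilon\ge0$ and every
$\varepsilon$-equilibrium $(x,y)$
$$|K_j(x,y)-v^j_{mn}|\le C\varepsilon\qquad(j=1,2).$$
In particular, $v_{mn}$ is the only equilibrium value.

{\rm(2)} Suppose that $A_1A_2<B_1B_2$ and that a state $(\mu,\nu)$ of
$\Gamma_{mn}$ is cooperative. Then the game has the equilibrium value
$\tilde v\succ v_{mn}$ given by
\begin{align*}
\tilde v^1&=v^1_{mn}+(A_1+B_1)(\alpha-\theta_{\mu\nu})\,\pi,\\
\tilde v^2&=v^2_{mn}+(A_2+B_2)(\beta-1+\theta_{\mu\nu})\,\pi,
\end{align*}
where
$$
\pi=d_{\mu\nu}(t_{\mu\nu})\prod_{i=\mu+1}^m(1-p(t_{in}))
\prod_{j=\nu+1}^n(1-q(t_{\mu j}))>0.
$$
\end{theorem}

The proof requires four lemmas. The first shows that a player who loses
by simultaneous actions at $t_{kl}$ prefers to avoid them at every other
moment as well. This is why one number for each state is enough.

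\begin{lemma}\label{l.theta}
We have $0\le\theta_{kl}\le1$. Moreover $\theta_{11}=1/2$, and
$\theta_{k1}=0$, $\theta_{1l}=1$ for $k,l\ge2$. In every state, for all
$t\in(0,1]$,
\begin{align}
\max(L(t),F(t))-T^1(t)&\ge(\theta-\alpha)\,d(t),\label{gap1}\\
\max(1-L(t),1-F(t))-T^2(t)&\ge(1-\theta-\beta)\,d(t).\label{gap2}
\end{align}
\end{lemma}

\begin{proof}
On $(0,1]$ put $g=(F-Z)/d$ and $f=(Z+d-L)/d$. By~\eqref{cross},
$g(t_{kl})=\theta$ and $f(t_{kl})=1-\theta$. In the state $(1,1)$ the
function
$$f=g=\frac{(1-p)(1-q)}{pq+(1-p)(1-q)}$$
decreases. It equals $1/2$ at $t_{11}$, because $p+q=1$ there. In any
other state,
$$F-Z=(1-q)\bigl(V_{k,l-1}-p-(1-p)V_{k-1,l-1}\bigr),$$
$$Z+d-L=(1-p)\bigl((1-q)V_{k-1,l-1}-V_{k-1,l}\bigr).$$
Applying~\eqref{cross} to $V_{k,l-1}$ and $V_{k-1,l}$, we obtain
$$
g=W_{k-1,l-1}\,\frac{1-q}{q}\cdot\frac{p(t_{k,l-1})-p}{p},\qquad
f=V_{k-1,l-1}\,\frac{1-p}{p}\cdot\frac{q(t_{k-1,l})-q}{q}.
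$$
These formulas also hold for $l=1$, when $g=0$, and for $k=1$, when
$f=0$. Each of the two functions is nonnegative and nonincreasing up to a
moment later than $t_{kl}$, and nonpositive after that moment. This gives
the assertions about the values of $\theta$.

It also follows that in every state $g\ge\theta$, $f\ge1-\theta$ for
$t\le t_{kl}$, and $g\le\theta$, $f\le1-\theta$ for $t\ge t_{kl}$. To
obtain \eqref{gap1} and~\eqref{gap2}, use the identities
$$F-T^1=(g-\alpha)d,\qquad 1-L-T^2=(f-\beta)d$$
for $t\le t_{kl}$, and the identities
$$L-T^1=(1-f-\alpha)d,\qquad 1-F-T^2=(1-g-\beta)d$$
for $t\ge t_{kl}$.
\end{proof}

Let $\delta>0$ be so small that
$t_{kl}+2\delta<\min(t_{k-1,l},t_{k,l-1})$ in all states. We say that a
player {\it punishes\/} if in each state $(k,l)$ he chooses his plan
uniformly in $(t_{kl},t_{kl}+\delta)$. This is the strategy
of~\cite{fk,p07}, and the next lemma is taken from there. The symbol
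$o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly in
positions and strategies.

\begin{lemma}\label{l.pun}
Consider a position with state $(k,l)$ and $s\le t_{kl}$. If Player~II
punishes from this position on, Player~I gets at most $V_{kl}+o(1)$. If
Player~I punishes, Player~II gets at most $W_{kl}+o(1)$.
\end{lemma}

\begin{proof}
Use induction on $k+l$, and let Player~II punish. Simultaneous actions
have probability $0$, and the next position again satisfies the
hypothesis. If Player~I acts alone, he does so before $t_{kl}+\delta$ and
gets at most $L(t_{kl}+\delta)+o(1)$. If Player~II acts alone, Player~I
gets at most $F(t_{kl})+o(1)$. Both bounds are $V_{kl}+o(1)$. The second
assertion is symmetric.
\end{proof}

Against a known strategy, the corresponding lower bound holds in all
positions, however late.

\begin{lemma}\label{l.reply}
For every strategy $y$ and every $\gamma>0$, Player~I has a strategy
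$x^*$ that gives him at least $V_{kl}-\gamma$ against $y$ from every
position, where $(k,l)$ is the state of that position. The same holds for
Player~II with $W_{kl}$.
\end{lemma}

\begin{proof}
Put $\gamma'=\gamma/(m+n)$. In a position $h$ let $s'=\max(s,t_{kl})$,
and let $G$ be the distribution of the plan $\eta$ prescribed by $y$. Let
$x^*$ plan the first point $c$ of the sequence $s'+2^{-r}(1-s')$,
$r=1,2,\dots$, for which $G((s',c])\le\gamma'$. Such a point exists and
is a Borel function of $h$.

We prove the bound $V_{kl}-(k+l)\gamma'$ by induction on $k+l$. If
$\eta\le s'$, then $s'=t_{kl}$, Player~II acts alone, and
$F(\eta)\ge V_{kl}$. If $\eta>c$, then Player~I acts alone, and
$L(c)\ge V_{kl}$. In both cases Player~I gets at least
$V_{kl}-(k+l-1)\gamma'$ by the inductive assumption. The remaining event
has probability at most $\gamma'$, and all payoffs lie in $[0,1]$.
\end{proof}

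Fix a situation $(x,y)$. Let $U_j(h)$ and $D(h)$ be the payoffs and the
probability of a draw when it is played from the position $h$. If $h$ has
state $(k,l)$, put
$$e_1(h)=\max(V_{kl}-U_1(h),0),\qquad e_2(h)=\max(W_{kl}-U_2(h),0).$$
A state occurs at most once in the course of the game. Let
$\mathbf E_{kl}$ denote the expectation under $(x,y)$ restricted to (not
conditioned on) the event that the state $(k,l)$ occurs. Under this sign,
$h$, $\tau$, $\eta$ are the position and the plans of the round with this
state. Let
$$\Delta_{kl}=\mathbf E_{kl}\bigl[d(\tau)\mathbf 1_{\{\tau=\eta\}}\bigr]$$
be the probability that the game ends in a draw in that round. Finally,
put
$$\kappa_{kl}=\max(\theta_{kl}-\alpha,\ 1-\theta_{kl}-\beta).$$
This number is positive exactly when the state is not cooperative.

\begin{lemma}\label{l.draw}
If $(x,y)$ is an $\varepsilon$-equilibrium, $\varepsilon\ge0$, then in
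every state
\begin{gather}
\mathbf E_{kl}\,e_j(h)\le\varepsilon\qquad(j=1,2),\label{def}\\
\kappa_{kl}\Delta_{kl}\le4\varepsilon+\sum_{k'+l'<k+l}\Delta_{k'l'}.
\label{draw}
\end{gather}
\end{lemma}

\begin{proof}
Let $x^*$ be given by Lemma~\ref{l.reply}. Suppose Player~I follows $x$,
but switches to $x^*$ on reaching a position with state $(k,l)$ and
$e_1(h)>0$. He gains at least $\mathbf E_{kl}\,e_1(h)-\gamma$. As
$\gamma$ is arbitrary, this proves~\eqref{def} for $j=1$. The case $j=2$
is symmetric.

Define
$$
M(\tau,\eta)=\begin{cases}
L(\tau),&\tau<\eta,\\
\max(L(\tau),F(\tau)),&\tau=\eta,\\
F(\eta),&\tau>\eta,\end{cases}
$$
and let $M_0$ be the same function with $T^1(\tau)$ in the middle line.

First we bound the payoff of Player~I from above. By~\eqref{sum} and
$\sigma\le1$, in any position $h'$ with state $(k',l')$ we have
$$U_1(h')=1+\sigma D(h')-U_2(h')\le V_{k'l'}+D(h')+e_2(h').$$
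Apply this to the position that follows the round with state $(k,l)$, if
there is one. At most three states are possible for it, so
by~\eqref{def}
\begin{equation}\label{up}
\mathbf E_{kl}\,U_1(h)\le\mathbf E_{kl}\,M_0(\tau,\eta)
+\sum_{k'+l'<k+l}\Delta_{k'l'}+3\varepsilon.
\end{equation}

Now consider the following deviation, where $0<\rho<1$. Player~I follows
$x$ until the state $(k,l)$ occurs. There he draws $\tau$ according to
$x$, but plans
$$
\tau_\rho=\begin{cases}\tau+\rho(1-\tau),&\tau<t_{kl},\\
\tau-\rho(\tau-s),&\tau\ge t_{kl},\end{cases}
$$
and afterwards he uses $x^*$. Fix $h$, $\tau$, $\eta$. For all small
$\rho$ we have $\tau_\rho\ne\eta$, so his conditional payoff is at least
$M(\tau_\rho,\eta)-\gamma$. Moreover, $M(\tau_\rho,\eta)\to M(\tau,\eta)$
as $\rho\to0$. For $\tau=\eta$ this holds because $F>L$ before $t_{kl}$
and $L\ge F$ from $t_{kl}$ on. The deviation gains at most $\varepsilon$.
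Using Fatou's lemma and then letting $\gamma\to0$, we get
\begin{equation}\label{low}
\mathbf E_{kl}\,M(\tau,\eta)\le\mathbf E_{kl}\,U_1(h)+\varepsilon.
\end{equation}
By~\eqref{gap1},
$\mathbf E_{kl}(M-M_0)\ge(\theta_{kl}-\alpha)\Delta_{kl}$. Together with
\eqref{up} and~\eqref{low}, this bounds $(\theta_{kl}-\alpha)\Delta_{kl}$
by the right-hand side of~\eqref{draw}. The same argument for Player~II,
with~\eqref{gap2}, bounds $(1-\theta_{kl}-\beta)\Delta_{kl}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.1}]
(1) In the initial state, \eqref{def} gives $u_1\ge V_{mn}-\varepsilon$
and $u_2\ge W_{mn}-\varepsilon$. Hence, by~\eqref{sum},
$$u_1\le V_{mn}+\varepsilon+\sigma D,\qquad
u_2\le W_{mn}+\varepsilon+\sigma D.$$
If $A_1A_2\ge B_1B_2$, then $\sigma\le0$ and the assertion follows. If no
state is cooperative, all the $\kappa_{kl}$ are positive. Induction on
$k+l$ in~\eqref{draw} then gives $\Delta_{kl}\le C_{kl}\varepsilon$, with
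constants depending only on the game. It remains to note that
$D=\sum\Delta_{kl}$.

(2) The numbers $\alpha-\theta_{\mu\nu}$ and $\beta-1+\theta_{\mu\nu}$
are nonnegative and their sum is $\sigma>0$, so $\tilde v\succ v_{mn}$.
Consider the route
$$(m,n),\ (m-1,n),\dots,(\mu,n),\ (\mu,n-1),\dots,(\mu,\nu).$$
In each of its states except the last, call the player whose resource is
to decrease the {\it actor}. Define numbers $\Phi_j\in[0,1]$ backwards
along the route. In the last state, $\Phi_j=T^j(t_{\mu\nu})$. If Player~I
is the actor in $(k,l)$, and $\Phi_j'$ are the numbers of the next state,
then
$$\Phi_1=p(t_{kl})+(1-p(t_{kl}))\Phi_1',\qquad
\Phi_2=(1-p(t_{kl}))\Phi_2',$$
and symmetrically if Player~II is the actor. By~\eqref{cross}, each step
multiplies the differences $\Phi_1-V$ and $\Phi_2-W$ by the probability
that the actor fails. By~\eqref{tie}, these differences are therefore
nonnegative, and in the state $(m,n)$ the vector $\Phi$ is the
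normalization of $\tilde v$.

Define a situation as follows. As long as the sequence of states follows
the route, the actor plans uniformly in $(t_{kl},t_{kl}+\delta)$ and his
opponent uniformly in $(t_{kl}+\delta,t_{kl}+2\delta)$; in the last state
both plan $t_{\mu\nu}$. Once the route has been left or completed, both
punish. If at least one player follows these rules, then $s<t_{kl}$ in
every position that occurs, so Lemma~\ref{l.pun} applies. When both
punish there are no draws, and by that lemma and~\eqref{sum} the payoffs
are $(V,W)+o(1)$. Hence the payoffs of our situation are $\Phi+o(1)$.

We show, backwards along the route, that no strategy gives Player~I more
than $\Phi_1+o(1)$. In the last state he gets, up to $o(1)$, at most
$L(\tau)\le V$ if $\tau<t_{\mu\nu}$, at most $\Phi_1$ if
$\tau=t_{\mu\nu}$, and at most $F(t_{\mu\nu})=V$ if $\tau>t_{\mu\nu}$. In
the other states, almost surely either he acts alone at
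$\tau<t_{kl}+2\delta$, or Player~II acts alone at $\eta>t_{kl}$. If this
leaves the route, he gets at most $L(\tau)+o(1)$ or $F(\eta)+o(1)$
respectively, hence at most $V+o(1)$. If it follows the route, he gets at
most
$$p(\tau)+(1-p(\tau))\Phi_1'+o(1)\quad\text{or}\quad
(1-q(\eta))\Phi_1'+o(1)$$
respectively, hence at most $\Phi_1+o(1)$. Since $V\le\Phi_1$, the bound
holds in all cases. The argument for Player~II is the same. Thus our
situations are $o(1)$-equilibria, and $\tilde v$ is an equilibrium value.
\end{proof}

As an example, let $P_1=P_2$. Induction in~\eqref{cross} gives
$p(t_{kl})=1/(k+l)$ and $V_{kl}=k/(k+l)$, and then
$$\theta_{kl}=\frac{l-1}{k+l-2}\qquad\text{for }(k,l)\ne(1,1).$$
Such a state is cooperative if and only if
$$A_1(l-1)\le B_1(k-1)\quad\text{and}\quad A_2(k-1)\le B_2(l-1).$$
If $A_1A_2<B_1B_2$, the interval $(1-\beta,\alpha)$ contains a rational
number, so uniqueness fails once both $m$ and $n$ are large enough. For
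$A=(5,2)$, $B=(3,5)$ the equilibrium value is unique exactly when $m\le2$
or $n=1$. Thus the answer cannot be read off from the one-versus-one
duel.

\section{Situations of exact equilibrium}

\begin{theorem}\label{t.2}
If $B\succ A$, then for all $m,n\ge1$ the game $\Gamma_{mn}$ has an
equilibrium with a payoff vector $K\succ v_{mn}$. For $(m,n)\ne(1,1)$ it
can be chosen so that $K_j>v^j_{mn}$ for both players. If $A=B$, the game
$\Gamma_{11}$ has an equilibrium.
\end{theorem}

Punishment holds a player to his maxmin value only approximately. In the
construction below, the surplus created by simultaneous actions in the
last round absorbs this error in the earlier rounds. Enforcing a play by
punishment is a standard device. The choice of the acting players
according to who gains from simultaneous actions follows the
constructions for one-action games in~\cite{lsv,ls}.

\begin{proof}
In both cases $\alpha,\beta\ge1/2$. In $\Gamma_{11}$ let both players
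plan $t_{11}$. By~\eqref{tie} they get $V+(\alpha-1/2)d(t_{11})$ and
$W+(\beta-1/2)d(t_{11})$, while by~\eqref{cross} any other plan gives the
deviator at most $V$ or $W$ respectively. So this situation, which we
denote by $S_{11}$, is an equilibrium.

Now let $B\succ A$. By symmetry we may assume that $\beta>1/2$. Put
$c_{11}=t_{11}$. By induction on $k+l$ we construct, for
$(k,l)\ne(1,1)$, a moment
$$c_{kl}>\max(t_{k+1,l},t_{k,l+1})$$
and an equilibrium $S_{kl}$ of $\Gamma_{kl}$ in which the first plans of
both players are at least $c_{kl}$, and the payoffs satisfy
$U_1>V_{kl}$, $U_2>W_{kl}$. The situation $S_{11}$ has all these
properties, except that $U_1=V_{11}$ when $\alpha=1/2$. Note that
$S_{kl}$ can be played from any position with state $(k,l)$ and
$s<c_{kl}$, and remains an equilibrium there.

In a state $(k,l)\ne(1,1)$ appoint as actors
\begin{itemize}
\item Player II alone, if $\theta\ge\alpha$;
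\item Player I alone, if $\theta\le1-\beta$;
\item both players, if $1-\beta<\theta<\alpha$.
\end{itemize}
These cases are exclusive, since $1-\beta<\alpha$. By
Lemma~\ref{l.theta}, the first case holds when $k=1$ and the second when
$l=1$. So the resources $(k',l')$ left after the appointed actions are
both positive.

Take $c$ equal or close to $t_{kl}$, and $\delta$ small. By
Lemma~\ref{l.fk} and the inductive assumption we then have
$$\max(t_{k+1,l},t_{k,l+1})<c<c_{k'l'},\qquad
c+\delta<\min(t_{k-1,l},t_{k,l-1}).$$
Each actor plans $c$, and a player who is not an actor plans uniformly in
$(c,c+\delta)$. If exactly the appointed actors act, and do so at $c$,
the players continue with $S_{k'l'}$. After any other first round they
punish. The resulting payoffs $U_j(c)$ are continuous in $c$ and do not
depend on $\delta$.

A deviation that leaves the first round unchanged is unprofitable by
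induction. By Lemma~\ref{l.pun} and the monotonicity of $L$ and $F$, a
plan that changes the first round gives the deviator $j$ at most
$R_j(c)+o(1)$, where
\begin{align*}
R_1&=\begin{cases}\max(L,F)&\text{if Player I is an actor},\\
\max(L,T^1)&\text{otherwise},\end{cases}\\
R_2&=\begin{cases}\max(1-F,1-L)&\text{if Player II is an actor},\\
\max(1-F,T^2)&\text{otherwise}.\end{cases}
\end{align*}
So if $U_j(c)>R_j(c)$ and $\delta$ is small enough, the $j$-th player has
no profitable deviation.

By \eqref{cross}, \eqref{tie} and the choice of the actors,
$R_1(t_{kl})=V$ and $R_2(t_{kl})=W$. The difference $U_1(t_{kl})-V$
equals the corresponding difference for $S_{k'l'}$ multiplied by the
positive probability that the round brings no success, plus the positive
term $(\alpha-\theta)d(t_{kl})$ when both players act. The same holds for
$U_2(t_{kl})-W$, with the term $(\beta-1+\theta)d(t_{kl})$. Hence always
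$U_2(t_{kl})>W$. Also $U_1(t_{kl})>V$, unless $\alpha=1/2$ and $(k,l)$ is
$(1,2)$ or $(2,1)$. Apart from these two cases, $c_{kl}=t_{kl}$ completes
the inductive step. In the two remaining cases we move $c$ so little that
$U_2(c)>\max(R_2(c),W)$ still holds.

Let $\alpha=1/2$ and $(k,l)=(1,2)$. Player~II acts alone and
$U_1(c)=F(c)$. Since $\theta=1$, we have $T^1(t_{12})<V$. For $c$
slightly less than $t_{12}$ we obtain $U_1(c)>V>R_1(c)$, and we take
$c_{12}=c$.

Let $\alpha=1/2$ and $(k,l)=(2,1)$. Player~I acts alone and
$U_1(c)=L(c)$. Take $c_{21}=c$ slightly greater than $t_{21}$, so that
$L(c)>V>F(c)$. We modify the strategy of Player~II, which affects neither
the play nor the payoffs of his own deviations. In the state $(1,1)$ he
always plans $t_{11}$. Since $\alpha=1/2$, this holds Player~I to
$V_{11}$ exactly. In the first round his plan has the continuous
distribution function
$$G(t)=\frac{L(t)-L(c)}{L(c')-L(c)},\qquad c\le t\le c',$$
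where $c'\in(c,t_{11})$ is chosen so that $L(c')-L(c)\le L(c)-F(c)$. A
plan $\tau\le c$ now gives Player~I at most $L(\tau)\le L(c)$. A plan
$\tau>c'$ gives at most $F(c)$. A plan $\tau\in(c,c']$ gives at most
\begin{multline*}
G(\tau)F(c)+(1-G(\tau))L(\tau)\\
\le L(c)+\bigl(L(\tau)-L(c)\bigr)-G(\tau)\bigl(L(c)-F(c)\bigr)\le L(c).
\end{multline*}
So he has no profitable deviation, and the induction is complete.
\end{proof}

Call the effectiveness functions {\it regular\/} if in every state the
ratio
$$\frac{q(t)-q(t_{kl})}{p(t)-p(t_{kl})}$$
stays bounded away from $0$ and $\infty$ as $t\downarrow t_{kl}$. This
holds if $P_1=P_2$, and also if $P_1$ and $P_2$ have finite positive
derivatives on $(0,1)$.

\begin{theorem}\label{t.3}
Let $A_1,A_2>0$, and let the effectiveness functions be regular. Then
$\Gamma_{mn}$ has an equilibrium if and only if either $B\succ A$, or
$A=B$ and $m=n=1$.
\end{theorem}

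\begin{lemma}\label{l.atom}
Let the effectiveness functions be regular. Fix a state $(k,l)$ and a
moment $s<1$. Suppose that a distribution $G$ on $(s,1]$ satisfies
\begin{equation}\label{hold}
\int_{(s,c)}F\,dG+L(c)\,G((c,1])\le V
\end{equation}
for all rational $c\in(s,1)$. Then $G$ is concentrated at $t_{kl}$.
\end{lemma}

\begin{proof}
Letting $c\downarrow t$, we get
$$\int_{(s,t]}F\,dG+L(t)\,G((t,1])\le V\qquad(s\le t<1).$$
For $t=s$ this reads $L(s)\le V$, so $s\le t_{kl}$. For $t=t_{kl}$ it
shows that $G$ has no mass before $t_{kl}$, where $F>V$. For $t>t_{kl}$
it then gives
$$(L(t)-V)\,G((t,1])\le(V-F(t))\,G((t_{kl},t]).$$
By regularity, $(V-F(t))/(L(t)-V)$ is bounded as $t\downarrow t_{kl}$,
while $G((t_{kl},t])\to0$. Hence $G((t_{kl},1])=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.3}]
Sufficiency is contained in Theorem~\ref{t.2}. For necessity we use the
following consequence of Lemma~\ref{l.reply}. If the plan of Player~II in
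some position has distribution $G$, then by planning $c$ and continuing
with $x^*$ Player~I gets at least the left-hand side of~\eqref{hold}
minus $\gamma$.

Suppose that $(x,y)$ is an equilibrium and that neither of the two
conditions holds. There are two cases.

1. Let $\min(\alpha,\beta)<1/2$. Note that $\alpha,\beta<1$, since the
profits are positive. Among the states that occur with positive
probability, choose a state $(k,l)$ with the least $k+l$.

Suppose that $k,l\ge2$. In this state, a round at a moment less than $1$
is followed by another round with positive probability. By minimality,
both players almost surely plan the moment $1$, and Player~I gets
$\alpha$. By planning $1-\rho(1-s)$ instead he gets at least $p(1-\rho)$,
which exceeds $\alpha$ for small $\rho$. This is impossible, so
$\min(k,l)=1$.

By Lemma~\ref{l.theta}, $\theta_{kl}$ is then $0$, $1/2$ or $1$, and in
each case $\kappa_{kl}>0$. By minimality and~\eqref{draw} with
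$\varepsilon=0$, we have $\Delta_{kl}=0$. So in almost every position $h$
with this state $D(h)=0$, and \eqref{sum}, \eqref{def} give $U_1(h)=V$,
$U_2(h)=W$. For each rational $c$, the positions in which $s<c<1$ and the
plan of Player~II violates~\eqref{hold} have probability zero. Otherwise
Player~I would gain by deviating in these positions, with $\gamma$ small
enough. By Lemma~\ref{l.atom}, Player~II almost surely plans $t_{kl}$ in
the state $(k,l)$. By symmetry, so does Player~I. But then
$\Delta_{kl}>0$, a contradiction.

2. Let $\alpha=\beta=1/2$ and $(m,n)\ne(1,1)$, say $m\ge2$. Up to
normalization this is the antagonistic duel of~\cite{fk}; we include the
argument for completeness. By Theorem~\ref{t.1}, $u_1(x,y)=V_{mn}$. It
suffices to show, by induction on $l$, that from any position with state
$(m,l)$ Player~I can get more than $V_{ml}$ against $y$.

If he cannot, then \eqref{hold} holds in that position, and Player~II
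plans $t_{ml}$ with probability $1$. If $l=1$, Player~I plans the same
moment, and by~\eqref{tie} and $\theta_{m1}=0$ he gets
$V_{m1}+d(t_{m1})/2>V_{m1}$. If $l\ge2$, he lets Player~II act alone.
From the resulting position he can get more than $V_{m,l-1}$, so in total
he gets more than $F(t_{ml})=V_{ml}$. In both cases we have a
contradiction.
\end{proof}

Regularity cannot be omitted. Let $m=n=1$, $A=(1,1)$, $B=(0,0)$,
$q(t)=t$, and $p(t)=1/2+(t-1/2)^2$ on $[1/2,3/4]$. Let Player~I plan
$1/2$, and let Player~II plan uniformly in $(1/2,3/4)$. Both get $1/2$.
Player~II gets less by acting at or before $1/2$. A plan $1/2+z$ with
$0\le z\le1/4$ gives Player~I the payoff $1/2-2z^2+(1-4z)z^2\le1/2$, and
his other plans give less than $1/2$. So this situation is an
equilibrium, although $A\succ B$.

\section{Pareto-optimality}
It is shown in~\cite{p07} that, among nonrandom plays, the plays with
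payoff $v_{mn}$ are Pareto-optimal when $A_1A_2\ge B_1B_2$ and are not
when $B\succ A$. If mixed strategies are admitted in the comparison, the
first of these conditions is also necessary.

\begin{theorem}\label{t.4}
The vector $v_{mn}$ is Pareto-optimal with respect to all situations in
mixed strategies if and only if $A_1A_2\ge B_1B_2$.
\end{theorem}

\begin{proof}
If $\sigma\le0$, then $u_1+u_2\le1=V_{mn}+W_{mn}$ in every situation,
by~\eqref{sum}.

Let $\sigma>0$. In all rounds after the first, let Player~I plan $t_{kl}$
and Player~II plan $1$. By~\eqref{cross}, this yields exactly
$(V_{kl},W_{kl})$ from any position with $s<t_{kl}$. If the state $(m,n)$
is cooperative, let both players plan $t_{mn}$ in the first round.
By~\eqref{tie}, $(u_1,u_2)\succ(V_{mn},W_{mn})$.

Otherwise we may assume by symmetry that $\theta_{mn}>\alpha$. Then
$T^1(c)<V_{mn}<F(c)$ for $c$ slightly less than $t_{mn}$. Choose
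$\lambda\in(0,1)$ with $\lambda T^1(c)+(1-\lambda)F(c)=V_{mn}$. In the
first round let Player~II plan $c$, and let Player~I plan $c$ with
probability $\lambda$ and $1$ otherwise. Then $u_1=V_{mn}$, and
by~\eqref{sum} $u_2=W_{mn}+\sigma\lambda d(c)>W_{mn}$.
\end{proof}

In particular, if $A_1A_2<B_1B_2$ and no state is cooperative, then
$v_{mn}$ is dominated by the payoffs of some situation and is nevertheless
the only equilibrium value.

\end{document}
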